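# ON THE OPTIMAL ACCURACY OF STATE-SPACE APPROXIMATIONS OF SQUARED EXPONENTIAL COVARIANCE FUNCTIONS ON SAMPLING GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how accurately a stationary continuous-time linear model with $n$ states can reproduce the squared exponential (SE) covariance function on an infinite uniform grid. The known guarantees that hold at all lags are geometric in $n$. We show that, for a fixed grid spacing $h$ and length scale $\ell$, the best possible error on the grid is $\exp(-(C_*+o(1))(h/\ell)\,n^{3/2})$ as $n\to\infty$. The constant $C_*$ is the value of an explicit extremal problem, and $2.70<C_*<2.73$. We first prove the lower bound, which allows arbitrary poles. We then use aliasing to construct valid models that achieve any constant below $C_*$ and still converge geometrically between the grid points. The same optimal rate holds for Gaussian process regression with training and test inputs on the grid, uniformly in the number of measurements. Finally, we compute the asymptotic error of the best discrete-time models, whose exponent is of order $n^2$.

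***Index Terms*—** Gaussian process regression, state-space approximation, squared exponential, aliasing, exponential sum, lower bound

## 1. INTRODUCTION

In Gaussian process (GP) regression [1], a signal is inferred from the model

$$f(t)\sim \mathrm{GP}(0,k(t-t')),\qquad y_j=f(t_j)+\epsilon_j,\quad j=1,\dots,N, \tag{1}$$

with independent Gaussian errors $\epsilon_j$. We consider the squared exponential covariance function

$$k(t)=\exp(-t^2/2). \tag{2}$$

Kalman filtering and smoothing solve the regression problem in $O(N)$ operations [2] when the prior is replaced by the stationary output of a model

$$\frac{\mathrm d\mathbf x(t)}{\mathrm dt}=\mathbf A\,\mathbf x(t)+\mathbf L\,\mathbf w(t),\qquad f(t)=\mathbf H\,\mathbf x(t), \tag{3}$$

where $\mathbf w$ is scalar or vector white noise. The cost of a step is governed by the state dimension. We denote by $\mathcal C_n$ the set of covariance functions of such models with at most $n$ states.

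Särkkä and Piché [3] proved the convergence of Taylor, Padé, and central limit theorem approximations of (2), and compared their errors as functions of $n$. Their best bounds are geometric, such as $O(2^{-n})$ for the Taylor approximation of the spectral density. Loper et al. [4] fitted state-space models numerically. Jiang [5] obtained geometrically convergent exponential sums for the Gaussian from best rational approximations of the exponential, whose rate $9.289\ldots^{-n}$ is due to Gonchar and Rakhmanov [6]. Cosine sums are very accurate in weighted norms and on bounded intervals [7, 8], but they do not decay at large lags. To our knowledge, no bound that is better than geometric and valid at all sampled lags has been given for the models (3).

In signal processing the training and test inputs usually lie on a grid $h\mathbb Z$, possibly with gaps. The regression then depends only on the values $k(jh)$, and the relevant error is

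$$E_n(h)=\inf_{k_n\in\mathcal C_n}\ \sup_{j\in\mathbb Z}|k_n(jh)-k(jh)|. \tag{4}$$

For a general length scale $\ell$, replace $h$ by $h/\ell$. Two classical effects enter this problem. Poles that differ by multiples of $2\pi i/h$ become indistinguishable after sampling [9], and not every discrete-time model is a sampled continuous-time model [10].

The aim of this article is to find the exact exponential rate of (4) for fixed $h$. It turns out that $\log(1/E_n(h))$ grows like $n^{3/2}$, and we identify the constant. We also transfer the result to the posterior mean and variance, and compare it with what is possible in discrete time.

## 2. THE OPTIMAL RATE AND A LOWER BOUND

In this section we state the main theorem and prove its lower bound. For a probability measure $\xi$ on $[0,b]$, $b>0$, let

$$U^\xi(x)=\int\log\frac{x+\alpha}{|x-\alpha|}\,\mathrm d\xi(\alpha),\qquad x>0, \tag{5}$$

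be its Green potential in the right half-plane [11]. We call $(b,\xi)$ *admissible* if $U^\xi(x)\ge x^2/2$ for almost every $x\in(0,b)$, and we define

$$C_*=\sup\Big\{\int\alpha\,\mathrm d\xi(\alpha):\ (b,\xi)\text{ admissible}\Big\}. \tag{6}$$

Lemma A.1 (Appendix A) shows that $2.70<C_*<2.73$ and that every admissible pair has $b<5$.

**Theorem 2.1** (Optimal rate on a grid)**.** *For every fixed $h>0$,*

$$\lim_{n\to\infty}n^{-3/2}\log E_n(h)=-C_*h. \tag{7}$$

An *exponential sum of order at most $n$* is a solution of a homogeneous linear differential equation of order $n$ with constant coefficients. Its *exponents* are the characteristic roots, counted with multiplicity. Every $k_n\in\mathcal C_n$ is such a sum on $t\ge0$, and $|k_n(t)|\le k_n(0)$. Hence Theorem 2.1 follows from the next theorem and Theorem 4.1.

**Theorem 2.2** (Lower bound)**.** *Fix $h>0$ and $C>C_*$. For all large $n$, every exponential sum $g$ of order at most $n$ with $|g|\le2$ on $[0,\infty)$ satisfies*

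$$\sup_{j\ge0}|g(jh)-k(jh)|>\exp(-Chn^{3/2}).$$

*Proof.* Suppose that the error is at most $\varepsilon=\exp(-Chn^{3/2})$ for infinitely many $n$, and fix $C'\in(C_*,C)$. Since $g$ is bounded, we can list its exponents as $\lambda_1,\dots,\lambda_n$ with $a_l=-\operatorname{Re}\lambda_l\ge0$, adding unused ones if necessary. Call $\sigma\in(0,5\sqrt n)$ *good* if

$$\min_l|\sigma-a_l|\ge\frac1n,\qquad \sum_l\min(a_l,\sigma)\le C'n^{3/2}.$$

For a good $\sigma$, let $g_\sigma$ consist of the terms of $g$ with $a_l>\sigma$.

We first show that $g_\sigma$ alone must fit the samples. Put $J=\lceil n^{4/5}\rceil$ and

$$R(w)=\sum_{j\ge0}g(jh)w^j,\quad G(w)=\sum_{0\le j<J}k(jh)w^j,\quad Q(w)=\prod_l(1-e^{\lambda_lh}w).$$

For large $n$ the Taylor coefficients of $R-G$ are bounded by $2\varepsilon$. Thus $(R-G)Q$ is a polynomial of degree less than $n+J$ with coefficients bounded by $2^{n+1}\varepsilon$. On the circle $|w|=e^{\sigma h}$ we have

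$$|Q(w)|\ge(1-e^{-h/n})^n\exp\Big(h\sum_l(\sigma-a_l)_+\Big).$$

Therefore, on this circle, the rational function $R-G$ satisfies

$$\log|R-G|\le-Chn^{3/2}+h\sum_l\min(a_l,\sigma)+O(n^{13/10})\le0.$$

The generating function of the samples of $g_\sigma$ is analytic in the closed disc. That of $g-g_\sigma$ is analytic outside the disc and vanishes at infinity. Taking Laurent coefficients gives

$$|g_\sigma(jh)-k(jh)|\le e^{-\sigma jh},\qquad 0\le j<J. \tag{8}$$

Next we bound $g_\sigma$. The Laplace transform $F$ of $g$ is strictly proper, and $|F|\le2$ on $\operatorname{Re}s=1$. Apply the maximum principle in $\operatorname{Re}s\le1$ to $F(s)\prod_l(s-\lambda_l)/(s-2+\bar\lambda_l)$. On $\operatorname{Re}s=-\sigma$ this yields

$$|F(s)|\le2\Lambda,\qquad \Lambda=\prod_l\frac{\sigma+a_l+2}{|\sigma-a_l|}\ge1.$$

We now use a device of LeVeque and Trefethen [12]. Along this line, $\operatorname{Re}F$ and $\operatorname{Im}F$ are real rational functions of degree at most $2n$. Each is constant or takes every value at most $2n$ times, so $\int|F'|\,|\mathrm ds|\le16n\Lambda$. For $t>0$ the residue theorem gives

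$$t\,g_\sigma(t)=-\frac1{2\pi i}\int_{\operatorname{Re}s=-\sigma}F'(s)e^{st}\,\mathrm ds,$$

and hence $t\,|g_\sigma(t)|\,e^{\sigma t}\le3n\Lambda$. At the grid point $t\in[\sigma,\sigma+h)$ we have $k(t)e^{\sigma t}\ge e^{(\sigma^2-h^2)/2}$. Together with (8) this shows that

$$\log\Lambda\ge\sigma^2/2-O(\log n), \tag{9}$$

uniformly over good $\sigma$.

Finally, let $\xi_n$ be the empirical distribution of the numbers $\min(a_l/\sqrt n,5)$. Along a subsequence, $\xi_n$ converges weakly to some $\xi$. The truncation only increases the factors of $\Lambda$, so for good $\sigma=x\sqrt n$,

$$\int\log\frac{x+\alpha+2/\sqrt n}{|x-\alpha|}\,\mathrm d\xi_n(\alpha)\ge\frac{x^2}2-o(1). \tag{10}$$

Put $M(x)=\int\min(\alpha,x)\,\mathrm d\xi$ and $b=\sup\{x\in[0,5]:M(x)<C'\}$. On a closed subinterval of $(0,b)$, for large $n$, all $x$ outside a set of measure $2n^{-1/2}$ give a good $\sigma$. We integrate (10) over the subinterval. The kernel is non-negative, and its integral in $x$ is jointly continuous in $\alpha$ and in the shift $2/\sqrt n$. Passing to the limit, we get $U^\xi(x)\ge x^2/2$ almost everywhere on $(0,b)$.

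Moving the mass of $(b,5]$ to $b$ preserves this inequality and gives an admissible pair with mean $M(b)$. Lemma A.1 gives $b<5$, so $M(b)=C'>C_*$, which is a contradiction. □

## 3. ALIASED POLE CLUSTERS

In this section we develop the main tool of the construction. Put $\kappa=\pi/h$. In a function $P(t)+\sin(\kappa t)W(t)$, the polynomial $P$ fixes the samples, while $W$ controls the behavior between them. If both have degree about $m$, an exact realization takes about $3m$ states. We show that a little more than $m$ states give an approximate realization, provided that $P$ is much smaller than the allowed size of $W$.

For a polynomial we write $|P|_*=\max_r|P^{(r)}(0)|$. A *mixture of mass at most $\eta$* is a function $\int e^{ut}\,\mathrm d\vartheta(u)$, where $\vartheta$ is a complex measure of total variation at most $\eta$ on the rectangle $|\operatorname{Re}u|\le1$, $|\operatorname{Im}u|\le\kappa+1$. For integers $\nu\ne0$ we put

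$$\chi_\nu(t)=\frac{e^{2i\kappa\nu t}-1}{\sin\kappa t}=\pm2i\sum_{p=0}^{|\nu|-1}e^{\pm i\kappa(2p+1)t}, \tag{11}$$

where $\pm$ is the sign of $\nu$.

**Lemma 3.1** (Two polynomials from one set of poles)**.** *Fix $h>0$ and an odd integer $K\ge5$. There is $A=A(h,K)>1$ with the following property. Let $d\ge A$ be an integer, and let $\varepsilon,\Gamma>0$ satisfy*

$$\eta:=(\varepsilon/\Gamma)^{1/(K-2)}\le A^{-d}.$$

*Let $P,W$ be real polynomials with $\deg P<(K-1)d$, $|P|_*\le\varepsilon$, and $|W|_*\le\Gamma$. Then there is a real exponential sum*

$$g=P+\sin(\kappa t)\,W+\Delta+Z \tag{12}$$

*of order at most $Kd$, whose exponents have real parts in $[-1,1]$, such that:*

1. *$\Delta$ is a real mixture of mass at most $A^d\eta\varepsilon$. With the other data fixed, each value $\Delta(t)$ depends continuously on $P$.*
2. *$Z$ is entire, vanishes on $h\mathbb Z$, has a zero of order at least $(K-2)d$ at the origin, and satisfies $|Z(t)|\le A^d\Gamma e^{A|t|}$ on $\mathbb C$.*

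*Proof.* All constants depend only on $h$ and $K$, and $A$ is chosen last. Let $\nu$ range over $|\nu|\le(K-1)/2$, and put $e_\nu=e^{2\pi i\nu/K}$.

*An algebraic system.* Consider the equations

$$\sum_\nu\gamma_\nu Y_\nu^r=0\quad(1\le r\le K-3),\qquad\sum_\nu\gamma_\nu Y_\nu^{K-2}=y, \tag{13}$$

with $Y_\nu=e_\nu+\sum_{p=1}^{K-2}c_pe_\nu^{-p}$. They hold at $\gamma_\nu=e_\nu$, $y=0$, $c=0$, where the Jacobian in $c$ is $\operatorname{diag}(rK)$. The implicit function theorem gives $r_0\in(0,1)$ and holomorphic solutions $Y_\nu(\gamma,y)$, bounded by 2, for $|\gamma_\nu-e_\nu|<r_0$ and $|y|<r_0$. By uniqueness, $Y_{-\nu}=\bar Y_\nu$ when $\gamma_{-\nu}=\bar\gamma_\nu$ for all $\nu$ and $y$ is real.

*A linear system.* Put $d'=d-\lceil d/K\rceil$ and $M=(K-1)d'$. Then $M\ge(K-2)d$ for large $d$. By (11), the functions $\sum_{\nu\ne0}\chi_\nu v_\nu$ with polynomials $v_\nu$ of degree less than $d'$ are exactly the solutions of the differential equation with characteristic polynomial

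$$\prod_{p\text{ odd},\ |p|\le K-2}(z-i\kappa p)^{d'}.$$

Thus for every entire $\varphi$ there is a unique tuple $v=T\varphi$ with $\sum\chi_\nu v_\nu-\varphi=O(t^M)$ at the origin. Solve this initial value problem by the Laplace transform, and estimate the residues on circles of radius $\kappa$. This gives

$$|T\varphi|:=\max_{\nu\neq0}|v_\nu|_*\le A_1^d\max_{r<M}|\varphi^{(r)}(0)|.$$

In particular,

$$v^0=T\Big(\frac W\Gamma-\sum_{\nu\ne0}\chi_\nu e_\nu\frac{t^{d-1}}{(d-1)!}\Big)$$

satisfies $|v^0|\le A_2^d$ for some $A_2\ge2$. Set $\rho=(2A_2)^{-K}$ and $\lambda=(4/r_0)^{1/(K-2)}\eta$.

*The exponential sum.* Given a tuple with $|v|\le3A_2^d$, put $v_0=-\sum_{\nu\ne0}v_\nu$ and

$$\gamma_\nu(u)=e_\nu+\sum_{r<d'}v_\nu^{(r)}(0)\,u^{d-1-r},\qquad y(u)=\frac1{\Gamma\lambda^{K-2}}\sum_rP^{(r)}(0)\,u^{(K-1)d-1-r}.$$

Then $\sum_\nu\gamma_\nu=0$. For $|u|\le\rho$ we have $|\gamma_\nu-e_\nu|\le6K2^{-d}<r_0$ and $|y|\le r_0/2$. Define

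$$g_\nu(t)=\frac\Gamma{2\pi i}\oint_{|u|=\rho}\frac{\gamma_\nu(u)\,e^{ut}\,\mathrm du}{u^d-\lambda Y_\nu(\gamma(u),y(u))},\qquad g=\sum_\nu e^{2i\kappa\nu t}g_\nu. \tag{14}$$

For large $A$ we have $4\lambda\le\rho^d$. By Rouché's theorem each denominator has $d$ zeros inside the circle. Hence $g$ has the stated order and exponents.

Expand the integrand of $g_\nu$ as $\sum_{r\ge0}\lambda^r\gamma_\nu Y_\nu^r\,u^{-(r+1)d}e^{ut}$. Separating the term $r=0$ gives

$$\frac{g_\nu}\Gamma=e_\nu\frac{t^{d-1}}{(d-1)!}+v_\nu+b_\nu, \tag{15}$$

where $b_\nu$ is a mixture of mass $O(\lambda\rho^{-2d})$. If we instead sum over $\nu$, the terms with $r\le K-3$ cancel, by $\sum\gamma_\nu=0$ and (13). The term $r=K-2$ gives exactly $P$. Thus $\sum_\nu g_\nu=P+\Delta$, where $\Delta$ has mass $O(\Gamma\lambda^{K-1}\rho^{-Kd})\le A^d\eta\varepsilon$. This proves (12) with

$$Z=\sin(\kappa t)\Big(\sum_{\nu\ne0}\chi_\nu g_\nu-W\Big).$$

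The growth bound for $Z$ follows from (14) and $|W(t)|\le\Gamma e^{|t|}$.

*The choice of $v$.* By (15), $Z$ vanishes to order at least $M$ if

$$v=v^0-T\Big(\sum_{\nu\ne0}\chi_\nu b_\nu\Big). \tag{16}$$

The last term is holomorphic in $v$ on $|v|\le3A_2^d$ and continuous in $P$. It is bounded by $A_3^d\lambda$, which is at most $1/4$ for large $A$. By Cauchy's estimate, the right side of (16) is a contraction of the ball $|v|\le2A_2^d$, uniformly in $P$. Its fixed point therefore depends continuously on $P$. Iteration from $v=0$ preserves the symmetry $v_{-\nu}=\bar v_\nu$ on the real line, so $g$ and $\Delta$ are real. □

## 4. APPROXIMATIONS ATTAINING THE OPTIMAL RATE

In this section we prove the other half of Theorem 2.1 in a stronger form.

**Theorem 4.1** (Construction)**.** *Fix $h>0$ and $0<C<C_*$. There is $c=c(h,C)>0$ such that, for all large $n$, some $k_n\in\mathcal C_n$ satisfies*

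$$\sum_{j\in\mathbb Z}|k_n(jh)-k(jh)|\le e^{-Chn^{3/2}},\qquad\sup_{t\in\mathbb R}|k_n(t)-k(t)|\le e^{-cn}. \tag{17}$$

*The model can be taken to be stable and driven by scalar white noise.*

By Lemma A.2 there are $\alpha_1>\dots>\alpha_L>0$ and $\beta_l>0$ with $\sum\beta_l<1$ and $\sum\beta_l\alpha_l>C$, such that

$$U(z)=\sum_l\beta_l\log\Big|\frac{z+\alpha_l}{z-\alpha_l}\Big|\quad\text{satisfies}\quad U(x)>\frac{x^2}2\ \text{ on }(0,\alpha_1]. \tag{18}$$

Put $a_l=\alpha_l\sqrt n$, $m_l=\lceil\beta_ln\rceil$, and $m=\sum m_l$. Let $\mathcal V$ be the space of functions $\sum_le^{-a_lt}P_l(t)$ with $\deg P_l<m_l$.

Throughout the section $n$ is large, constants are independent of $n$, and $c>0$ may change from line to line. A quantity is *negligible* if it is $O(n^{-cn})$. Multiplication by $e^{O(n)}$ preserves this property. We use the norm

$$\|\varphi\|=\int_0^\infty(|\varphi|+|\varphi'|+|\varphi''|)\,\mathrm dt.$$

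Suppose that $\varphi$ is entire, that $|\varphi(t)|\le\Gamma e^{A|t|}$ on $\mathbb C$ with a fixed $A\geq1$, and that $\varphi$ vanishes to order at least $M$ at the origin, where $0\le M=O(n)$. Cauchy's estimate gives $|\varphi^{(r)}(0)|\le\Gamma(eA)^r$. Since $\|e^{-a_lt}t^r/r!\|\le7a_l^{1-r}$, summing the Taylor series yields

$$\|e^{-a_lt}\varphi\|\le\Gamma e^{O(n)}n^{-M/2}. \tag{19}$$

The first lemma approximates $k$ by a rapidly damped interpolant of its samples plus terms that vanish on the grid. Theta function formulas for band-limited interpolation of the Gaussian also appear in [13]. The Blaschke product and Hermite formulas in the next two proofs are classical [14].

**Lemma 4.1** (Approximation between the samples)**.** *There are a real mixture $I$ of mass $e^{O(n)}$ and real polynomials $W_l$, with $\deg W_l<m_l$ and $|W_l|_*\le e^{O(n)}n^{m_l/2}$, such that $e^{-a_1t}I(t)=k(t)$ on $h\mathbb Z$ and*

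$$\Big\|k-e^{-a_1t}I-\sin(\kappa t)\sum_le^{-a_lt}W_l\Big\|\le e^{-cn}.$$

*Proof.* For every real $\sigma$,

$$k(t)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{s^2/2-st}\,\mathrm dy,\qquad s=\sigma+iy. \tag{20}$$

We fold the line of integration by defining

$$\Theta(s)=\frac1{\sqrt{2\pi}}\sum_{\nu\in\mathbb Z}e^{(s+2i\kappa\nu)^2/2},\qquad I_\sigma(t)=\int_{-\kappa}^\kappa\Theta(s)e^{-st}\,\mathrm dy.$$

Then $I_\sigma$ is real, it equals $k$ on $h\mathbb Z$, and $|\Theta(s)|=O(e^{\sigma^2/2})$. We take $I=e^{a_1t}I_{a_1}$. Analyticity and periodicity of $\Theta$ give

$$\partial_\sigma I_\sigma(t)=-2\sin(\kappa t)\,\Theta(\sigma+i\kappa)\,e^{-\sigma t}. \tag{21}$$

Let $\sigma_0=x_0\sqrt n$, where $x_0\in(0,\alpha_1)$ is a small constant. To pass from (20) to $I_{\sigma_0}$, we replace $e^{-st}$ by $e^{-s't}$, where $s'=s-2i\kappa\nu$ and $|\operatorname{Im}s'|\le\kappa$. By (11), $(e^{-st}-e^{-s't})/\sin\kappa t$ is a sum of $|\nu|$ terms $\pm2ie^{-s''t}$, with $s''$ on the segment from $s'$ to $s$. Combining this with (21), we obtain

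$$k(t)-I_{a_1}(t)=\sin(\kappa t)\int e^{-st}\,\mathrm d(\vartheta_1+\vartheta_2)(s). \tag{22}$$

Here $\vartheta_1$ has density $O(e^{s^2/2})$ on $[\sigma_0,a_1]$, while $\vartheta_2$ is carried by $\operatorname{Re}s=\sigma_0$ and satisfies

$$\int|s+a_1|^2e^{(\operatorname{Im}s)^2/4}\,\mathrm d|\vartheta_2|=O(ne^{\sigma_0^2/2}).$$

We now approximate each $e^{-st}$ from $\mathcal V$. Let $B(z)=\prod_l\big((z-a_l)/(z+a_l)\big)^{m_l}$, and let $\varphi_s$ have the Laplace transform

$$\hat\varphi_s(z)=\frac{(s+a_1)^2B(s)B(z)}{(z-a_1)^2(z+s)}.$$

The residue at $z=-s$ is 1, unless $s$ is one of the $a_l$, in which case $\varphi_s=0$. In both cases $e^{-st}-\varphi_s\in\mathcal V$.

Since $\hat\varphi_s=O(z^{-3})$, the transforms of $\varphi_s'$ and $\varphi_s''$ are $z\hat\varphi_s$ and $z^2\hat\varphi_s$. On the imaginary axis, $|B|=1$ and $|B'|=O(\sqrt n)$. Plancherel's theorem and the inequality $\|\psi\|_{L^1}\le\|\psi\|_{L^2}+\|t\psi\|_{L^2}$ on $(0,\infty)$ therefore give, for $\operatorname{Re}s\ge1$,

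$$\|\varphi_s\|\le O(\sqrt n)\,|s+a_1|^2|B(s)|\le O(\sqrt n)\,|s+a_1|^2e^{-nU(s/\sqrt n)}.$$

By (18) and compactness, $U(x)-x^2/2\ge c$ on $[x_0,\alpha_1]$. Hence $\int\|\varphi_s\|\,\mathrm d|\vartheta_1|\le e^{-cn}$. The same bound holds for $\vartheta_2$ provided that

$$\inf_{y\in\mathbb R}\big(U(x_0+iy)+y^2/4\big)>x_0^2/2.$$

This is true for small $x_0$. Indeed, $U\ge0$ in the right half-plane, and $U(x_0+iy)\ge c'x_0$ for $|y|\le1$, with $c'>0$ independent of small $x_0$.

Define $\sum_le^{-a_lt}W_l$ as the real part of $\int(e^{-st}-\varphi_s)\,\mathrm d(\vartheta_1+\vartheta_2)$. The error bound follows from (22). It remains to bound the coefficients. The $r$th derivative at zero of the $l$th polynomial in $e^{-st}-\varphi_s$ is

$$\frac1{2\pi i}\oint(z+a_l)^r\Big(\frac1{z+s}-\hat\varphi_s(z)\Big)\mathrm dz.$$

Take a circle about $-a_l$ of radius $c\sqrt n$ or $2c\sqrt n$, with $c$ small, chosen to stay at distance at least $c\sqrt n/2$ from the removable singularity $-s$. The integral is at most $e^{O(n)}n^{r/2}|s+a_1|^2$. Integrating in $s$ proves the bound on $W_l$. □

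Next fix $0<\delta<\beta_1/3$ with $\sum\beta_l\alpha_l-\delta\alpha_1>C$, and put $D=\lfloor\delta n\rfloor$. The *nodes* are the points $jh$ with $-D\le j<m-D$. Since $\mathcal V$ has real exponents, every function $\varphi$ has a unique interpolant $\sum_le^{-a_lt}\,\Pi_l\varphi$ in $\mathcal V$ at the nodes. Define

$$w_p=\exp\Big(-h\sum_lm_l(a_l-a_p)_++hD(a_1-a_p)\Big),\qquad\varepsilon_0=\exp\Big(-h\sum_lm_la_l+hDa_1\Big).$$

Directly from these definitions,

$$w_1=1,\qquad w_p\le e^{-h(m_1-D)(a_1-a_p)},\qquad w_pe^{-a_ph(m-D)}\le\varepsilon_0. \tag{23}$$

**Lemma 4.2** (Interpolation of the samples)**.** *If $\varphi$ is a mixture of mass at most 1, then*

$$|\Pi_l(e^{-a_pt}\varphi)|_*\le e^{O(n)}\,w_l/w_p.$$

*Proof.* It suffices to take $\varphi=e^{ut}$ with $|\operatorname{Re}u|\le1$. Put $z=e^{(u-a_p)h}$, $Q(\zeta)=\prod_r(\zeta-e^{-a_rh})^{m_r}$, and $\rho_0=\min(1,1/h)$. Hermite's interpolation formula at the zeros of $Q$ reproduces $\zeta^{j+D}$ for $0\le j+D<m$. Thus, with $\zeta=e^{(v-a_l)h}$,

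$$\Pi_l(e^{-a_pt}\varphi)(t)=\frac h{2\pi i}\oint_{|v|=\rho_0}\frac{\zeta\,(Q(\zeta)-Q(z))}{(\zeta-z)\,Q(\zeta)}\Big(\frac\zeta z\Big)^De^{vt}\,\mathrm dv.$$

Estimating each factor of $Q$ gives

$$|Q(z)z^{-D}|\le e^{O(n)}\varepsilon_0/w_p,\qquad|Q(\zeta)\zeta^{-D}|\ge e^{-O(n)}\varepsilon_0/w_l.$$

If $l\ne p$, the term with $Q(\zeta)$ in the numerator is analytic inside the contour and contributes nothing. Since $|\zeta/(\zeta-z)|\le2$, the claim follows.

If $l=p$, both $z$ and $\zeta$ lie in the disc of radius $e^{(1-a_p)h}$ about zero. By Cauchy's estimate, $|\zeta(Q(\zeta)-Q(z))/(\zeta-z)|$ is at most the maximum of $|Q|$ on the disc of twice that radius. This maximum is at most $e^{O(n)}|Q(\zeta)|$, and $|\zeta/z|^D=e^{O(n)}$. □

*Proof of Theorem 4.1.* We first build a function with the required accuracy but too many states. We then reduce its order and make it a covariance function.

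*Step 1.* Let $P_l^0=\Pi_lk=\Pi_l(e^{-a_1t}I)$. These polynomials are real, and $|P_l^0|_*\le e^{O(n)}w_l$ by Lemma 4.2. For $|j|\le D$, the numbers

$$r_j=I(jh)-P_1^0(jh)=\sum_{l\ge2}e^{(a_1-a_l)jh}P_l^0(jh)$$

are negligible, by (23) and $m_1-2D\ge\beta_1n/3$. Put

$$\Psi(t)=\sum_{|j|\le D}r_j\frac{\sin\kappa(t-jh)}{\kappa(t-jh)}.$$

The function $(I-P_1^0-\Psi)/\sin\kappa t$ is analytic in $|t|\le(D+\frac12)h$. It is bounded there by $e^{O(n)}$, because $|\sin\kappa t|$ is bounded below on the boundary circle. Let $W^*$ be its Taylor polynomial of degree $m_1-1$. Since $r!/(Dh)^r\le e^{O(n)}$ for $r<m_1$, we have $|W^*|_*\le e^{O(n)}$.

By (19) with $M=m_1$, the norm of $e^{-a_1t}(I-P_1^0-\Psi-\sin(\kappa t)W^*)$ is negligible. By (19) with $M=0$, so are the norms of $e^{-a_1t}\Psi$ and of $e^{-a_lt}P_l^0$ for $l\ge2$. After replacing $W_1$ by $W_1+W^*$, Lemma 4.1 gives

$$\Big\|k-\sum_le^{-a_lt}\big(P_l^0+\sin(\kappa t)W_l\big)\Big\|\le e^{-cn}. \tag{24}$$

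Choose $G$ with $1\le G\le e^{O(n)}$ such that $|P_l^0|_*\le Gw_l$ and $|W_l|_*\le Gn^{m_l/2}$ for all $l$.

*Step 2.* Fix an odd $K\ge5$ with $\frac K{K-3}\sum\beta_l<1$, and set

$$d_l=\Big\lceil\frac{m_l}{K-3}\Big\rceil,\qquad\varepsilon_l=2Gw_l,\qquad\Gamma_l=Gn^{m_l/2}.$$

Then $\sum Kd_l\le n-2$, and each $\eta_l=(\varepsilon_l/\Gamma_l)^{1/(K-2)}$ is negligible. Lemma 3.1 therefore applies to $W_l$ and to any real $P_l$ with $\deg P_l<m_l$ and $|P_l|_*\le\varepsilon_l$. Write its output as $g_l=P_l+\sin(\kappa t)W_l+\Delta_l+Z_l$.

On the compact convex set of these tuples $(P_l)$, consider the continuous map

$$(P_l)_l\mapsto\Big(P_l^0-\Pi_l\sum_pe^{-a_pt}\Delta_p\Big)_l. \tag{25}$$

By Lemmas 3.1 and 4.2, the subtracted polynomial has size at most

$$\sum_pe^{O(n)}\,\frac{w_l}{w_p}\,\eta_p\,\varepsilon_p,$$

which is $w_l$ times a negligible quantity. Thus (25) maps the set into itself, and Brouwer's theorem gives a fixed point. At this point let

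$$g=\sum_le^{-a_lt}g_l.$$

This is a real exponential sum of order at most $n-2$, with exponents in the open left half-plane.

On the grid, $g=\sum_le^{-a_lt}(P_l+\Delta_l)$. By the fixed point equation, $g=k$ at every node. For the remaining non-negative lags, (23) gives

$$\sum_{j\ge m-D}|g(jh)|\le e^{O(n)}\sum_lw_l\sum_{j\ge m-D}e^{-(a_l-1)jh}\le e^{O(n)}\varepsilon_0.$$

The corresponding sum for $k$ is at most $e^{-cn^2}$. By the choice of $\delta$,

$$\sum_{j\in\mathbb Z}|g(|j|h)-k(jh)|\le e^{-Chn^{3/2}}. \tag{26}$$

On $[0,\infty)$, the function $g$ differs from the sum in (24) by $\sum_le^{-a_lt}(P_l-P_l^0+\Delta_l+Z_l)$. The terms $P_l-P_l^0$ and $\Delta_l$ contribute negligible norms. Since $(K-2)d_l\ge m_l+d_l$, (19) also gives $\|e^{-a_lt}Z_l\|\le e^{O(n)}n^{-d_l/2}$. Hence $\|g-k\|\le e^{-c_1n}$ for some $c_1>0$.

*Step 3.* Put $\theta=e^{-c_1n/2}$ and

$$k_n(t)=g(|t|)-\theta e^{-|t|}\sin(\kappa|t|).$$

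The added term has order two and vanishes on the grid. Thus (17) follows from (26) and $\sup_{t\geq0}|g-k|\le\|g-k\|$.

Two integrations by parts bound the Fourier transform of $(g-k)(|t|)$ by $O(\theta^2/(1+\omega^2))$. The Fourier transform of $k_n$ is therefore

$$S_n(\omega)=\sqrt{2\pi}\,e^{-\omega^2/2}+\theta\,\frac{2\kappa(\omega^2-1-\kappa^2)}{|(1+i\omega)^2+\kappa^2|^2}+O\Big(\frac{\theta^2}{1+\omega^2}\Big).$$

For $\omega^2\le2(1+\kappa^2)$ the first term dominates the others. For larger $\omega^2$ the second term is positive and dominates the third. Hence $S_n>0$.

Moreover, $S_n(\omega)$ is an even real polynomial divided by $|a(i\omega)|^2$, where $a$ is a real stable polynomial of degree at most $n$, and it vanishes at infinity. Spectral factorization [2] now gives a stable model (3) with at most $n$ states and scalar noise. □

## 5. ACCURACY OF GP REGRESSORS

In this section we show that the same rate governs regression. Let the errors in (1) have variance $\tau^2\ge0$. Denote the posterior mean and variance under $k$ by $\mu(t)$ and $V(t)$, and those under $k_n$ by $\mu_n(t)$ and $V_n(t)$. When $\tau=0$, we consider only $k_n$ whose covariance matrices at distinct grid points are non-singular. Define

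$$\mathcal E(k_n)=\sup\Big\{\big(\mathbb E|\mu_n(t)-\mu(t)|^2\big)^{1/2}+|V_n(t)-V(t)|\Big\}. \tag{27}$$

The expectation is over data from the SE model. The supremum is over $t\in h\mathbb Z$ and over all finite, possibly empty, sets of distinct training inputs in $h\mathbb Z$.

**Theorem 5.1** (Optimal rate for the posterior)**.** *For fixed $h>0$ and $\tau\ge0$, as $n\to\infty$,*

$$\inf_{k_n\in\mathcal C_n}\mathcal E(k_n)=\exp\big(-(C_*+o(1))hn^{3/2}\big).$$

*Proof.* By Poisson summation, $\sum_jk(jh)e^{ij\omega}\ge s_0$ for some $s_0>0$. Take $k_n$ from Theorem 4.1 and put $\eta=e^{-Chn^{3/2}}/s_0$. Let $\mathbf X$ and $\mathbf X_n$ be the covariance matrices of $(f(t),y_1,\dots,y_N)$ under the two priors, and write $\|\mathbf u\|_{\mathbf X}^2=\mathbf u^{\mathsf T}\mathbf X\mathbf u$.

The infinite Toeplitz matrix of $k$ is bounded below by $s_0$, and that of $k_n-k$ has norm at most $\eta s_0$. Hence, for every design,

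$$|\mathbf u^{\mathsf T}(\mathbf X_n-\mathbf X)\mathbf v|\le\eta\|\mathbf u\|_{\mathbf X}\|\mathbf v\|_{\mathbf X}.$$

The variances $V$ and $V_n$ are the minima of the two quadratic forms over vectors with first entry 1. Thus $|V_n-V|\le\eta V\le\eta$.

Let $\mathbf r$ and $\mathbf r_n$ be the minimizers, and put $\mathbf d=\mathbf r_n-\mathbf r$. The normal equations give $\mathbf r^{\mathsf T}\mathbf X\mathbf d=\mathbf r_n^{\mathsf T}\mathbf X_n\mathbf d=0$, so

$$(1-\eta)\|\mathbf d\|_{\mathbf X}^2\le\mathbf d^{\mathsf T}\mathbf X_n\mathbf d=-\mathbf r^{\mathsf T}(\mathbf X_n-\mathbf X)\mathbf d\le\eta\sqrt V\,\|\mathbf d\|_{\mathbf X}.$$

Since $\|\mathbf d\|_{\mathbf X}^2=\mathbb E|\mu_n-\mu|^2$, we get $\mathcal E(k_n)=O(\eta)$.

Conversely, suppose that $\mathcal E(k_n)=\varepsilon<1$. The empty training set gives $|k_n(0)-1|\le\varepsilon$. A single measurement at zero gives

$$\Big|\frac{k_n(t)}{k_n(0)+\tau^2}-\frac{k(t)}{1+\tau^2}\Big|\le\varepsilon,\qquad t\in h\mathbb Z.$$

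Hence $|k_n-k|\le(3+\tau^2)\varepsilon$ on the grid, and Theorem 2.2 applies. □

## 6. COMPARISON WITH DISCRETE-TIME MODELS

In this section we drop the requirement that the model exist between the samples. Let $E_n^{\mathrm d}(h)$ be the analogue of (4) for stationary models $\mathbf x_{j+1}=\mathbf A\mathbf x_j+\mathbf w_j$, $f(jh)=\mathbf H\mathbf x_j$, with at most $n$ states and with $\mathbf w_j$ independent of the past.

The proof below uses the Padé denominators of the partial theta function. These are known to be rescaled Rogers–Szegő polynomials; see Lubinsky and Saff [15].

**Theorem 6.1** (Optimal discrete-time error)**.** *Fix $h>0$ and put $q=e^{-h^2/2}$. As $n\to\infty$,*

$$E_n^{\mathrm d}(h)=(1+o(1))\,q^{3n^2-n}\prod_{r=1}^\infty(1-q^{2r}).$$

*Proof.* Define a linear functional by $\mathcal L(z^j)=q^{j^2}=k(jh)$, and let

$$Q_n(z)=\sum_{r=0}^n(-1)^r\binom nr_{q^2}q^{r(2n-1)}z^{n-r}.$$

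The Gaussian binomial coefficients are uniformly bounded, so the non-leading coefficients have absolute sum $O(q^{2n})$. The $q$-binomial theorem gives

$$\mathcal L(z^jQ_n)=q^{(n+j)^2}\prod_{r=0}^{n-1}(1-q^{2(r-j)}). \tag{28}$$

This vanishes for $0\le j<n$. For $j=n$ its modulus is $\gamma_n=q^{3n^2-n}\prod_{r=1}^n(1-q^{2r})$, and for $j>n$ its modulus is at most $q^{j^2+2n^2-n}$.

For the upper bound, put $c_j=q^{j^2}$ for $0\le j<n$, and continue the sequence by the recurrence with characteristic polynomial $Q_n$. The errors $q^{j^2}-c_j$ satisfy the same recurrence with the forcing (28). Summing absolute values gives

$$\sum_{j\ge0}|q^{j^2}-c_j|\le(1+o(1))\gamma_n.$$

For large $n$, therefore, $\sum_jc_{|j|}e^{ij\omega}$ is positive. Its product with $|Q_n(e^{i\omega})|^2$ is a trigonometric polynomial of degree at most $n-1$, by the recurrence. The zeros of $Q_n$ lie in the open unit disc. The Fejér–Riesz theorem thus gives an ARMA$(n,n-1)$ model, which has $n$ states.

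For the lower bound, let $\mathbf G=(q^{(j+r)^2})_{j,r=0}^n$, and let $\mathbf q_p$ be the coefficient vector of $Q_p$. By the orthogonality in (28),

$$\mathbf G^{-1}=\sum_{p=0}^n\frac{\mathbf q_p\mathbf q_p^{\mathsf T}}{\mathcal L(z^pQ_p)}.$$

The entries of $\mathbf G^{-1}$ therefore have absolute sum at most $(1+o(1))/\gamma_n$. The corresponding Hankel matrix $\mathbf G'$ of an $n$-state model has a null vector $\mathbf v\neq0$, and $\mathbf v=\mathbf G^{-1}(\mathbf G-\mathbf G')\mathbf v$. Taking $\ell^1$ norms shows that some entry of $\mathbf G-\mathbf G'$ has modulus at least $(1-o(1))\gamma_n$. □

## 7. CONCLUSION AND DISCUSSION

In this paper we have determined the optimal exponential rate of state-space approximations of the SE covariance function on a fixed grid. A geometric bound calls for a state dimension of order $\log(1/\varepsilon)$ to reach the accuracy $\varepsilon$. On the grid, the smallest sufficient dimensions as $\varepsilon\to0$ are

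$$n\sim\Big(\frac{\ell\log(1/\varepsilon)}{C_*h}\Big)^{2/3}\ \text{ in continuous time},\qquad n\sim\frac\ell h\Big(\frac23\log\frac1\varepsilon\Big)^{1/2}\ \text{ in discrete time}.$$

By Theorem 2.2, the gap between the two is already forced by the boundedness of the covariance function between the samples.

A single decay rate does not solve the extremal problem (6). An admissible point mass at $\alpha$ must satisfy $\log9\ge0.32\,\alpha^2$, by the constraint at $x=0.8\alpha$, and so $\alpha<2.63$. In our construction the slower modes are almost invisible on the grid, and they cancel the excursions of the fastest modes between the grid points.

The results are asymptotic in $n$ and are not uniform as $h/\ell\to0$. The models of Theorem 4.1 depend on $h$, and their sample paths are not differentiable. We have not studied their numerical conditioning or their accuracy at small $n$, and we do not know a closed form for $C_*$.

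## A. PROPERTIES OF THE EXTREMAL PROBLEM

The following results are used in the proofs of Theorems 2.2 and 4.1.

**Lemma A.1.** *Every admissible pair has $b<5$, and $2.70<C_*<2.73$.*

*Proof.* For $v\in[-1,1]$, the Chebyshev polynomials $T_r$ satisfy the classical identity

$$-\int_{-1}^1\frac{\log|v-v'|\,T_r(v')}{\pi\sqrt{1-v'^2}}\,\mathrm dv'=\begin{cases}\log2,&r=0,\\ T_r(v)/r,&r\ge1.\end{cases} \tag{29}$$

For the upper bounds, let $\lambda$ be the law of $0.8+0.2v$, where $v$ has density $(1-v)/(\pi\sqrt{1-v^2})$. Its first two moments are $0.7$ and $0.5$. By (29),

$$-\int\log|x-y|\,\mathrm d\lambda(y)=\log10-5(x-0.8)$$

on $[0.6,1]$. By monotonicity the left side is at most the right side on $[0,0.6]$. Concavity gives $\int\log(x+y)\,\mathrm d\lambda\le\log1.5+\frac23(x-0.8)$. Hence

$$U^\lambda(x)\le p-\tfrac{13}3x\quad\text{on }[0,1],\qquad p=\log15+\tfrac{52}{15}<6.175.$$

Let $(b,\xi)$ be admissible with mean $M$. The kernel in (5) is symmetric and scale invariant, so

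$$\frac{b^2}4\le\int U^\xi(by)\,\mathrm d\lambda(y)=\int U^\lambda(\alpha/b)\,\mathrm d\xi(\alpha)\le p-\frac{13M}{3b}.$$

Thus $b<5$, and

$$M\le\tfrac3{13}\big(pb-\tfrac14b^3\big)\le\tfrac{2p}{13}\sqrt{4p/3}<2.727.$$

For the lower bound, let $Y=0.82+0.18v$, where $v$ has density

$$\frac{1+\frac76T_1(v)+\frac16T_2(v)}{\pi\sqrt{1-v^2}}=\frac{(1+v)(5+2v)}{6\pi\sqrt{1-v^2}}.$$

Then $\mathbb EY=0.925$ and $\operatorname{Var}Y=0.006525$. Let $u$ be the potential (5) of the law of $Y$. For $x=0.82+0.18v\in[0.64,1]$, identity (29) and Taylor's theorem give

$$\begin{aligned}u(x)&\ge\log\frac2{0.18}+\frac76v+\frac{2v^2-1}{12}+\log(1.745+0.18v)-\frac{\operatorname{Var}Y}{2\,(1.28)^2}\\&\ge2.879+1.27v+0.16v^2\ \ge\ 4.27x^2.\end{aligned}$$

On $(0,0.64)$ the function

$$\frac{u(x)}{x^2}=\sum_{r\ge0}\frac{2x^{2r-1}}{2r+1}\,\mathbb E\,Y^{-2r-1}$$

is convex. Its left derivative at $0.64$ is negative, because

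$$u'(0.64-)=\mathbb E\frac1{Y-0.64}+\mathbb E\frac1{Y+0.64}\le\frac{5/6}{0.18}+\frac1{1.28}<5.42<\frac{2u(0.64)}{0.64}.$$

Hence $u(x)\ge4.27x^2$ on all of $(0,1]$. The law of $bY$ is therefore admissible for $b=\sqrt{8.54}$, and its mean exceeds $2.70$. □

**Lemma A.2.** *For $0<C<C_*$ there are finitely many $\alpha_1>\dots>\alpha_L>0$ and $\beta_l>0$ such that $\sum\beta_l<1$, $\sum\beta_l\alpha_l>C$, and (18) holds.*

*Proof.* Take an admissible pair $(b,\xi)$ with mean $M>C$, and a small $\delta>0$ with $(1-\delta)(1-2\delta)M>C$. Put $b'=(1-2\delta)b$. Let $\xi'$ be $1-\delta$ times the law of $\min(\tau\alpha,b')$, where $\alpha\sim\xi$ and $\tau$ is independent and uniform on $[1-2\delta,1-\delta]$. For every $x\in(0,b']$,

$$U^{\xi'}(x)\ge(1-\delta)\,\mathbb E\,U^\xi(x/\tau)\ge\frac{x^2}{2(1-\delta)}>\frac{x^2}2.$$

Round the points of $\xi'$ up to multiples of $b'/J$. The resulting measures converge weakly to $\xi'$ as $J\to\infty$. The kernel in (5) is non-negative and jointly lower semicontinuous. Hence, for large $J$, the strict inequality persists on the compact set $\{x:\delta/b'\le x\le b'\}$.

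Finally, delete any atom at zero and add the mass $\delta/2$ at $b'$. The potential of this atom is at least $\delta x/b'$ on $(0,b']$, which exceeds $x^2/2$ for $x<\delta/b'$. The resulting finitely supported measure has mass less than 1, first moment greater than $C$, and largest atom $\alpha_1=b'$. □

## B. REFERENCES

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[2] J. Hartikainen and S. Särkkä, "Kalman filtering and smoothing solutions to temporal Gaussian process regression models," in *Proceedings of MLSP*, 2010.

[3] S. Särkkä and R. Piché, "On convergence and accuracy of state-space approximations of squared exponential covariance functions," in *Proceedings of MLSP*, 2014.

[4] J. Loper, D. Blei, J. P. Cunningham, and L. Paninski, "Linear-time inference for Gaussian processes on one dimension," arXiv:2003.05554.

[5] S. Jiang, "A fast Gauss transform in one dimension using sum-of-exponentials approximations," 2019, arXiv:1909.09825.

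[6] A. A. Gonchar and E. A. Rakhmanov, "Equilibrium distributions and the rate of rational approximation of analytic functions," *Math. USSR-Sbornik*, vol. 62, pp. 305–348, 1989.

[7] N. Derevianko and G. Plonka, "Differential approximation of the Gaussian by short cosine sums with exponential error decay," 2023, arXiv:2307.13587.

[8] G. Plonka, Y. Riebe, and A. Cuyt, "Approximation by short exponential sums with geometric error decay based on Gauss quadrature," 2026, arXiv:2606.03855.

[9] L. P. Hansen and T. J. Sargent, "The dimensionality of the aliasing problem in models with rational spectral densities," *Econometrica*, vol. 51, pp. 377–387, 1983.

[10] A. E. Brockwell and P. J. Brockwell, "A class of non-embeddable ARMA processes," *Journal of Time Series Analysis*, vol. 20, pp. 483–486, 1999.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

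[12] R. J. LeVeque and L. N. Trefethen, "On the resolvent condition in the Kreiss matrix theorem," *BIT*, vol. 24, pp. 584–591, 1984.

[13] E. Carneiro and F. Littmann, "Bandlimited approximations to the truncated Gaussian and applications," arXiv:1106.0567.

[14] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 5th edition, 1969.

[15] D. S. Lubinsky and E. B. Saff, "Convergence of Padé approximants of partial theta functions and the Rogers–Szegő polynomials," *Constructive Approximation*, vol. 3, pp. 331–361, 1987.
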